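\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{Distributed Learning with Unshared Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work considers min-rule distributed learning in which agents transmit their belief on a single hypothesis per round and fill in the others from stored estimates. We ask what becomes of hypotheses that are never transmitted. We show that the normalization of the stored estimates can eliminate them, and that this effect has a sharp threshold. When only the true hypothesis is shared, we find the almost sure limit of the beliefs on every strongly connected network. If each agent can narrow the $M$ hypotheses down to $n$ on its own, true learning happens exactly when $n(n-1)\le M-1$. The error then decays as $1/t$ below the threshold and as $1/\sqrt t$ at it. We compute the constants for arbitrary networks, also when further hypotheses are shared at random. A fixed false hypothesis is always rejected exponentially fast. As a consequence, adding dummy hypotheses lets every network decide any one shared hypothesis correctly and with full confidence.
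\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed learning, the agents of a network combine private signals with messages from their neighbors to identify an unknown hypothesis. Two standard ways of combining beliefs are geometric averaging \cite{Lalitha} and the min-rule \cite{MitraA}, and both exchange entire belief vectors. An event-triggered min-rule with less communication is given in \cite{MitraB}. Rao and Vyavahare \cite{Rao} propose a min-rule that transmits one entry of the belief vector per round. The receiver overwrites that entry in a stored estimate of the sender's belief and normalizes the estimate. Their analysis relies on every false hypothesis being shared infinitely often, and their Corollary~1 asserts that true learning fails if the shared hypothesis is fixed.

A fixed shared hypothesis has been studied in detail for geometric averaging. In \cite{Bordignon}, missing entries are filled uniformly. A true hypothesis is then confirmed under mild conditions, but a false one can also be accepted with full confidence. In \cite{Cirillo}, they are filled from the receiver's own belief. A false hypothesis is then rejected and a threshold test decides correctly, but a true hypothesis receives full confidence only if some agent could identify it alone. The related rule of \cite{Kayaalp} learns when every false hypothesis is shared, and has non-learning equilibria when only the truth is shared.

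In this work, we ask whether the rule of \cite{Rao} can eliminate hypotheses that nobody ever mentions, and how fast. It can, so Corollary~1 of \cite{Rao} holds only in the weaker sense that learning is not guaranteed. When only the truth is shared, we identify the limiting beliefs on every network (Theorem~\ref{th:limit}). For random sharing that includes the truth and omits some hypothesis, a product taken around the cycles of the network separates three regimes: no learning, error of order $1/\sqrt t$, and error of order $1/t$ (Theorem~\ref{th:rate}). Together with the rejection of a fixed false hypothesis (Theorem~\ref{th:false}), this gives a test that reaches full confidence in the correct answer under global identifiability alone (Corollary~\ref{cor:dummy}). The rules of \cite{Bordignon,Cirillo} do not have this guarantee. Neither does the memory-efficient rule of \cite{Rao} (Theorem~\ref{th:own}).

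\section{System model}
\label{sec:model}

We use the model of \cite{Rao}. There are $N\ge2$ agents on a strongly connected, possibly directed, graph $G=(V,E)$, and agent $i$ hears from the set $N_i$. A \emph{walk} is a sequence $i_0,i_1,\ldots$ with $i_{l+1}\in N_{i_l}$. A \emph{cycle} is a closed walk of positive length with no other repetition, so an undirected edge is a cycle of length two.

The set $\cH$ contains $M\ge2$ hypotheses, of which $h^*$ is true. The observations $o_{i,t}$ of agent $i$ are i.i.d.\ over time with law $f_i(\cdot|h^*)$ on a finite set $\mathcal O_i$, and all likelihoods $f_i(o|h)$ are positive. Let $K_i(h,h')$ be the KL-divergence between $f_i(\cdot|h)$ and $f_i(\cdot|h')$, and put $K(h)=\max_iK_i(h^*,h)$.

\begin{assumption}\label{as:global}
For all distinct $h,h'\in\cH$, some agent $i$ has $K_i(h,h')>0$.
\end{assumption}

Strong connectivity and Assumption~\ref{as:global} are in force throughout. Agent $i$ keeps a local belief $\alpha_{i,t}$ and a public belief $\beta_{i,t}$. Let $\cL$ be the event that $\beta_{i,t}(h^*)\to1$ for all $i$. \emph{True learning} means $\mathsf P(\cL)=1$.

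\subsection{Learning with partial information sharing}

All beliefs and estimates are uniform at time $0$. Local beliefs follow Bayes' rule,
\begin{equation}
\alpha_{i,t}(h)\propto f_i(o_{i,t}|h)\,\alpha_{i,t-1}(h). \label{eq:local}
\end{equation}
At time $t$ every agent $j$ transmits $\beta_{j,t-1}(\tau_t)$, where the $\tau_t\in\cH$ are i.i.d.\ with law $\pi$. All agents that hear $j$ hold the same estimate $\hat\beta_{j,t}$, updated by
\begin{equation}
\hat\beta_{j,t}(h)=\begin{cases}\beta_{j,t-1}(h)/D_{j,t},&h=\tau_t,\\ \hat\beta_{j,t-1}(h)/D_{j,t},&h\ne\tau_t,\end{cases}
\qquad D_{j,t}=1-\hat\beta_{j,t-1}(\tau_t)+\beta_{j,t-1}(\tau_t). \label{eq:stored}
\end{equation}
The public belief is then
\begin{equation}
\beta_{i,t}(h)=\frac{\tilde\beta_{i,t}(h)}{\sum_{h'}\tilde\beta_{i,t}(h')},\qquad
\tilde\beta_{i,t}(h)=\min\Big(\min_{j\in N_i}\hat\beta_{j,t}(h),\ \beta_{i,t-1}(h),\ \alpha_{i,t}(h)\Big). \label{eq:public}
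\end{equation}
All entries stay positive, and $0<D_{j,t}<2$. In \cite{Rao} the law $\pi$ is uniform, except in Corollary~1, where it is a point mass.

\section{Learning with unshared hypotheses}
\label{sec:main}

In this section, the set $\cU=\{h:\pi(h)=0\}$ of \emph{unshared} hypotheses has size $L\ge1$. Until Section~\ref{sec:false} we assume $\pi^*:=\pi(h^*)>0$. Let $\cH_i=\{h:K_i(h^*,h)=0\}$ be the set of hypotheses that agent $i$ cannot rule out alone, and define
\[
n_i=|\cH_i|,\qquad \bar n=\max_in_i,\qquad m_i=|\cH_i\cap\cU|,\qquad \rho_i=\frac{n_im_i}{L},\qquad \Gamma=\min_{\text{cycles }\cC}\ \prod_{i\in\cC}\rho_i .
\]
The number $\rho_i$ will turn out to be the factor by which agent $i$ multiplies a small amount of doubt. An estimate spreads its doubt evenly over $\cU$, and agent $i$ retains the fraction $m_i/L$ of it. Its local belief caps the weight of $h^*$ at $1/n_i$, so normalization multiplies what remains by $n_i$. The first effect, that unshared hypotheses with equal estimates fall together, appears for geometric averaging in \cite{Bordignon}.

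We begin with the case $\pi^*=1$, where $L=M-1$ and $m_i=n_i-1$. For $p\in[1/M,1]^V$ let
\[
R_i(p)=\frac{1-\max_{j\in N_i}p_j}{(M-1)\min\big(1/n_i,\ \min_{j\in N_i}p_j\big)},\qquad T_i(p)=\frac1{1+(n_i-1)R_i(p)} .
\]
Since $0\le R_i\le1$, we have $1/n_i\le T_i\le1$. The map $T$ is continuous and order preserving. Its iterates from $(1/M,\ldots,1/M)$ therefore increase to its least fixed point, which we call $p^*$.

\begin{theorem}\label{th:limit}
Suppose that only $h^*$ is shared and the agents use \eqref{eq:local}--\eqref{eq:public}. Then for every $i\in V$,
\[
\beta_{i,t}(h^*)\le p_i^*\ \text{ for all }t,\qquad\text{and}\qquad \beta_{i,t}(h^*)\xrightarrow{\text{a.s.}}p_i^* .
\]
\end{theorem}

Thus the limit is deterministic and depends on the likelihoods only through the integers $n_i$. To describe the speed of learning for general $\pi$, we need two sets of constants. If $\Gamma<1$, let
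\begin{equation}
x_i=\inf\ \sum_{l\ge0}\rho_{i_0}\rho_{i_1}\cdots\rho_{i_l}, \label{eq:x}
\end{equation}
where the infimum is over infinite walks with $i_0=i$. It is finite, because a walk can reach a cycle with product less than one and stay there.

If $\Gamma=1$, call a cycle \emph{critical} if its product is one. Give a walk $i_0,\ldots,i_l$ the weight $\rho_{i_0}\cdots\rho_{i_{l-1}}$, which is $1$ when $l=0$. For each critical cycle $\cC$ fix a vertex $i_\cC$ on it, and let $g_i^\cC>0$ be the least weight of a walk from $i$ to $i_\cC$. Put
\begin{equation}
z_i^\cC=g_i^\cC\left(\frac{\sum_{j\in\cC}1/g_j^\cC}{2\sum_{j\in\cC}g_j^\cC}\right)^{1/2},\qquad z_i=\min_{\cC\text{ critical}}z_i^\cC . \label{eq:z}
\end{equation}

\begin{theorem}\label{th:rate}
Suppose that $\pi^*>0$, $L\ge1$, and the agents use \eqref{eq:local}--\eqref{eq:public}.
\begin{enumerate}
\item If $\Gamma>1$, then $\mathsf P(\cL)=0$.
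\item If $\Gamma<1$, then $\pi^*t\,(1-\beta_{i,t}(h^*))\to x_i$ for all $i$, a.s.\ on $\cL$.
\item If $\Gamma=1$, then $\sqrt{\pi^*t}\,(1-\beta_{i,t}(h^*))\to z_i$ for all $i$, a.s.\ on $\cL$.
\item We have $\mathsf P(\cL)=1$ if some cycle satisfies $\prod_{i\in\cC}(\bar nm_i/L)\le1$ and, with $\eta=1-\pi^*$,
\begin{equation}
K(h)>N\eta\log(4/\eta)\quad\text{for every shared false hypothesis }h. \label{eq:strong}
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:strong} is vacuous when $\pi^*=1$, and it holds for any given likelihoods when $\pi^*$ is close enough to one. If it holds and all $n_i$ are equal, then true learning happens if and only if $\Gamma\le1$. When $\pi^*=1$, Theorem~\ref{th:limit} determines $\mathsf P(\cL)$ in all cases. When $\pi^*<1$, we do not determine it outside parts 1 and 4.\footnote{We do not use Lemma~2 of \cite{Rao}, which states a positive lower bound on $\beta_{i,t}(h^*)$. Its induction does not account for $D_{j,t}$ exceeding one when a false hypothesis is shared. Condition \eqref{eq:strong} controls this loss.}

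\subsection{Proof of Theorem~\ref{th:limit}}

We work on the set $\Omega_0$ of sample paths with the following three properties.
\begin{itemize}
\item $-\frac1t\log\alpha_{i,t}(h)\to K_i(h^*,h)$ for all $i$ and $h$.
\item The fraction of times at which $h^*$ is shared tends to $\pi^*$.
\item For all large $t$, each $h\notin\cU$ is shared at some time in $[t-\log^2t,\,t]$.
\end{itemize}
The strong law of large numbers and the Borel--Cantelli lemma give $\mathsf P(\Omega_0)=1$. Constants may depend on the path. A sequence is \emph{negligible} if it is $O(e^{-ct})$ for some $c>0$. Write
\[
a_{i,t}=\alpha_{i,t}(h^*),\qquad p_{i,t}=\beta_{i,t}(h^*),\qquad \hat p_{i,t}=\hat\beta_{i,t}(h^*),\qquad A_{i,t}=\tilde\beta_{i,t}(h^*).
\]
The vector $\alpha_{i,t}$ is constant on $\cH_i$. Hence $a_{i,t}\le1/n_i$, the difference is negligible, and $\nu:=\inf_{i,\,t\ge0}a_{i,t}$ lies in $(0,1/M]$. As in \cite{MitraA}, the denominator in \eqref{eq:public} lies between $A_{i,t}$ and $1$, so
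\begin{equation}
\tilde\beta_{i,t}(h)\le\beta_{i,t}(h)\le\tilde\beta_{i,t}(h)/A_{i,t}. \label{eq:norm}
\end{equation}
For $b,c\in(0,1)$, the ratio $c/(1-b+c)$ increases in both variables and equals $b$ when $c=b$. Therefore
\begin{equation}
\min(b,c)\le\frac c{1-b+c}\le\max(b,c). \label{eq:between}
\end{equation}
Let $\mu_t=\min(\nu,\min_jp_{j,t},\min_j\hat p_{j,t})$, so that $A_{i,t}\ge\min(\mu_{t-1},\mu_t)$. By \eqref{eq:norm} and \eqref{eq:between},
\begin{equation}
\mu_t\ge\mu_{t-1}\ \text{ if }\tau_t=h^*,\qquad \mu_t\ge\frac{\mu_{t-1}}{\max(1,\max_jD_{j,t})}\ \text{ otherwise}. \label{eq:mu}
\end{equation}

Our main variable is $u_{j,t}=1/\sum_{h\in\cU}\hat\beta_{j,t}(h)\ge1$, which satisfies $u_{j,t}=D_{j,t}u_{j,t-1}$. For a vector $w$ indexed by $V$ we write $\bar w_i=\max_{j\in N_i}w_j$. By induction, $\hat\beta_{j,t}$ is constant on $\cU$, and $\beta_{i,t}$ takes a single value $q_{i,t}$ on $\cH_i\cap\cU$. If $m_i\ge1$, then \eqref{eq:public} gives
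\begin{equation}
\frac{q_{i,t}}{p_{i,t}}=\frac{\min\big(q_{i,t-1},\ a_{i,t},\ 1/(L\bar u_{i,t})\big)}{A_{i,t}},\qquad A_{i,t}=\min\Big(p_{i,t-1},\ a_{i,t},\ \min_{j\in N_i}\hat p_{j,t}\Big). \label{eq:ratio}
\end{equation}
The remaining mass is $s_{i,t}=1-p_{i,t}-m_iq_{i,t}$, where the last term is zero if $m_i=0$. Finally, let $t_1<t_2<\cdots$ be the times at which $h^*$ is shared, and put $v_{j,k}=u_{j,t_k-1}$.

Call a path in $\Omega_0$ \emph{regular} if $\beta_{i,t}(h)$ and $\hat\beta_{i,t}(h)$ are negligible for every $i$ and every shared false $h$. When $\pi^*=1$, all paths in $\Omega_0$ are regular. The next lemma bounds the belief on the truth from below along such paths.

\begin{lemma}\label{lm:lower}
On a regular path the following hold.
\begin{enumerate}
\item Each $s_{i,t}$ is negligible.
\item For some $c>0$ we have $v_{j,k+1}=1+p_{j,t_k-1}v_{j,k}+O(e^{-ck})$, and $u_{j,t}=v_{j,k+1}+O(e^{-ck})$ for $t_k\le t<t_{k+1}$.
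\item The numbers $\ell_i=\liminf_tp_{i,t}$ satisfy $\ell_i\ge1/\bar n$, $\ \limsup_t1/u_{i,t}\le1-\ell_i$, $\ \liminf_t\hat p_{i,t}\ge\ell_i$, and
\begin{equation}
\frac{1-\ell_i}{\ell_i}\le\frac{m_i}L\cdot\frac{1-\max_{j\in N_i}\ell_j}{\min\big(\ell_i,\ 1/n_i,\ \min_{j\in N_i}\ell_j\big)} . \label{eq:liminf}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
At times with $\tau_t\ne h^*$, regularity makes $D_{j,t}-1$ negligible. Thus $\inf_t\mu_t>0$ by \eqref{eq:mu}, and in particular $\ell_i>0$. By \eqref{eq:norm}, $\beta_{i,t}(h)$ is then negligible for $h\notin\cH_i$. Every other hypothesis counted in $s_{i,t}$ is shared and false, which proves part 1.

Regularity also makes $1-\hat p_{j,t}-1/u_{j,t}$ negligible. So there is a negligible sequence $\epsilon_t$ with
\[
u_{j,t}=1+(p_{j,t-1}+\epsilon_t)u_{j,t-1}\ \text{ if }\tau_t=h^*,\qquad u_{j,t}=(1+\epsilon_t)u_{j,t-1}\ \text{ otherwise}.
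\]
It follows that $u_{j,t}=O(t)$, so $\epsilon_tu_{j,t-1}$ is negligible. Summing these errors over $t\ge t_k\ge k$ gives part 2.

By part 2, $\liminf_kv_{j,k}\ge1+\ell_j\liminf_kv_{j,k}$. Hence $\limsup_t1/u_{j,t}\le1-\ell_j$ and $\liminf_t\hat p_{j,t}\ge\ell_j$. From \eqref{eq:ratio},
\[
\frac{1-p_{i,t}-s_{i,t}}{p_{i,t}}\le\frac{m_i}{L\,\bar u_{i,t}\,A_{i,t}},
\]
and this is also true when $m_i=0$. Taking upper limits gives \eqref{eq:liminf}.

Now suppose that $\lambda=\min_i\ell_i<1/\bar n$, and take any $i$ with $\ell_i=\lambda$. The minimum in \eqref{eq:liminf} equals $\lambda$, so
\[
0<1-\lambda\le\frac{m_i}{L}\Big(1-\max_{j\in N_i}\ell_j\Big).
\]
This forces $m_i=L$ and $\ell_j=\lambda$ for all $j\in N_i$. By strong connectivity, $m_i=L$ for every agent. Then no agent distinguishes a hypothesis in $\cU$ from $h^*$, contrary to Assumption~\ref{as:global}.
\end{proof}

We can now identify the limit.

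\begin{proof}[Proof of Theorem~\ref{th:limit}]
We show by induction on $t$ that $\hat p_{i,t}\le p_i^*$, that $p_{i,t}\le p_i^*$, and that $q_{i,t}/p_{i,t}\ge R_i(p^*)$ whenever $m_i\ge1$. All three hold at $t=0$. Assume them at time $t-1$. The first then holds at time $t$ by \eqref{eq:between}. Since $1/u_{j,t}=1-\hat p_{j,t}$, the three terms in \eqref{eq:ratio} satisfy
\[
\frac{q_{i,t-1}}{A_{i,t}}\ge\frac{q_{i,t-1}}{p_{i,t-1}}\ge R_i(p^*),\qquad \frac{a_{i,t}}{A_{i,t}}\ge1\ge R_i(p^*),\qquad \frac{1-\max_{j\in N_i}\hat p_{j,t}}{(M-1)A_{i,t}}\ge R_i(p^*).
\]
The last inequality uses $A_{i,t}\le\min(1/n_i,\min_{j\in N_i}p_j^*)$. This proves the third claim. It gives $p_{i,t}\le1/(1+m_iR_i(p^*))=p_i^*$, which is trivial when $m_i=0$. The induction is complete.

For the lower bound, apply Lemma~\ref{lm:lower}. Since all $\ell_j\ge1/M$, the right side of \eqref{eq:liminf} is at most $m_i$, and so $\ell_i\ge1/n_i$. We may therefore drop $\ell_i$ from the minimum in \eqref{eq:liminf}, which then reads $\ell\ge T(\ell)$. By monotonicity, $\ell\ge T^k(1/M,\ldots,1/M)$ for all $k$. Hence $\ell\ge p^*$.
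\end{proof}

The fixed point can be found explicitly in the following cases.

\begin{corollary}\label{cor:threshold}
Suppose that only $h^*$ is shared.
\begin{enumerate}
\item If $\prod_{i\in\cC}\frac{\bar n(n_i-1)}{M-1}\le1$ for some cycle, then true learning happens. In particular, one agent with $n_i=1$ suffices.
\item If $n_i=n\ge2$ for all $i$, then $\beta_{i,t}(h^*)\xrightarrow{\text{a.s.}}\min\big(1,\frac{M-1}{n(n-1)}\big)$ on every network.
\end{enumerate}
\end{corollary}

\begin{proof}
On any regular path, Lemma~\ref{lm:lower} gives
\begin{equation}
\frac{1-\ell_i}{\ell_i}\le\frac{\bar nm_i}L\,(1-\ell_j)\qquad\text{for all }j\in N_i. \label{eq:cycle}
\end{equation}
If $\ell_i<1$ everywhere on $\cC$, multiplying around $\cC$ gives $\prod_{i\in\cC}1/\ell_i\le1$, which is impossible. So some $\ell_j$ equals $1$, and \eqref{eq:cycle} carries this to all agents by strong connectivity.

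In part 2, the iterates of $T$ are constant vectors, and their value is at least $1/n$ after one step. On such vectors $T$ acts as $p\mapsto1/(1+\rho(1-p))$ with $\rho=n(n-1)/(M-1)$. This function has the fixed points $1$ and $1/\rho\ge1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}

We first dispose of the shared false hypotheses.

\begin{lemma}\label{lm:regular}
Every path in $\Omega_0\cap\cL$ is regular. If \eqref{eq:strong} holds, every path in $\Omega_0$ is regular.
\end{lemma}

\begin{proof}
Fix a shared false $h$. Let $\sigma=\sigma(t)$ be the last time up to $t$ at which it is shared, so $\sigma\ge t-\log^2t$ for large $t$. By \eqref{eq:stored} and \eqref{eq:norm}, for $j\in N_i$,
\[
\hat\beta_{j,t}(h)=\beta_{j,\sigma-1}(h)\,\frac{u_{j,\sigma-1}}{u_{j,t}},\qquad \beta_{i,t}(h)\le\frac{\min(\alpha_{i,t}(h),\hat\beta_{j,t}(h))}{A_{i,t}} .
\]
Suppose that $u_{j,\sigma-1}/u_{j,t}\le e^{\gamma_1t+o(t)}$ and $1/A_{j,t}\le e^{\gamma_2t+o(t)}$ for all $j$, where $\gamma_1,\gamma_2\ge0$. Let $d\le N-1$ be the length of a shortest walk from $i$ to an agent attaining $K(h)$. Induction on $d$ shows that $\beta_{i,t}(h)$ and $\hat\beta_{i,t}(h)$ are at most
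\[
\exp\big(-[K(h)-(d+1)(\gamma_1+\gamma_2)]\,t+o(t)\big).
\]
It thus suffices to obtain $N(\gamma_1+\gamma_2)<K(h)$.

On $\cL$ we eventually have $p_{j,t}\ge1/2$. Then $\hat p_{j,t}\ge1/4$ whenever $\tau_t=h^*$, and $\hat p_{j,t}$ is at worst halved at any other step. So $\hat p_{j,t}\ge2^{-2-\log^2t}$ for large $t$, and we can take $\gamma_2=0$. Also $D_{j,t}\ge\min(p_{j,t-1},\hat p_{j,t-1})$. Hence $u_{j,\sigma-1}/u_{j,t}=\prod_{t'=\sigma}^tD_{j,t'}^{-1}\le e^{O(\log^4t)}$, and we can take $\gamma_1=0$.

On a general path, let $F=\eta t+o(t)$ count the times up to $t$ at which a false hypothesis is shared. By \eqref{eq:mu}, $A_{j,t}\ge\nu2^{-F}$, so we can take $\gamma_2=\eta\log2$. During a run of consecutive times with $\tau_t=h^*$, the quantity $(1-\hat p_{j,t})u_{j,t}$ does not change, and $u_{j,t}\le(1-\hat p_{j,t-1})u_{j,t-1}+u_{j,t-1}$. A run of length $l$ therefore multiplies $u_j$ by at most $l+1$. There are $F+1$ runs, possibly empty, of total length $t-F$. The inequality of arithmetic and geometric means gives
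\[
1\le u_{j,t}\le u_{j,0}\,2^F\Big(\frac{t+1}{F+1}\Big)^{F+1}=e^{t\eta\log(2/\eta)+o(t)}.
\]
So we can take $\gamma_1=\eta\log(2/\eta)$, and \eqref{eq:strong} is the required inequality.
\end{proof}

The next lemma reduces the dynamics to iteration of the order preserving map
\[
\Phi_i(w)=1+\frac{w_i\bar w_i}{\rho_i+\bar w_i}=w_i+1-\frac{\rho_iw_i}{\rho_i+\bar w_i},\qquad w\in(0,\infty)^V.
\]

\begin{lemma}\label{lm:reduction}
On $\Omega_0\cap\cL$ we have $v_{i,k}\to\infty$ and $v_{i,k}=O(k)$ for all $i$. Moreover, for some $c>0$,
\begin{equation}
1-p_{i,t}=\frac{\rho_i}{\rho_i+\bar u_{i,t}}+O(e^{-ct}),\qquad v_{k+1}=\Phi(v_k)+O(e^{-ck}). \label{eq:reduced}
\end{equation}
\end{lemma}

\begin{proof}
The path is regular and all $\ell_i=1$. Lemma~\ref{lm:lower} gives $v_{i,k}=O(k)$, $u_{i,t}\to\infty$ and $\hat p_{i,t}\to1$. Consequently $D_{i,t}\to1$. If $m_i=0$, the first formula is part 1 of that lemma.

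Let $m_i\ge1$. Then $a_{i,t}\le1/n_i\le1/2$, so $A_{i,t}=a_{i,t}$ for large $t$. By \eqref{eq:ratio}, the positive numbers $\xi_t=L\bar u_{i,t}q_{i,t-1}$ eventually satisfy
\[
\xi_{t+1}=\frac{\bar u_{i,t+1}}{\bar u_{i,t}}\cdot\frac{p_{i,t}}{a_{i,t}}\,\min(\xi_t,1)\ge\frac32\min(\xi_t,1),
\]
because the two fractions tend to $1$ and $n_i$. Hence $\xi_t\ge1$ for all large $t$, and \eqref{eq:ratio} becomes $m_iq_{i,t}/p_{i,t}=\rho_i/(n_ia_{i,t}\bar u_{i,t})$. Now $p_{i,t}=(1-s_{i,t})/(1+m_iq_{i,t}/p_{i,t})$, and both $s_{i,t}$ and $1-n_ia_{i,t}$ are negligible. This proves the first formula. Substituting it in part 2 of Lemma~\ref{lm:lower} proves the second.
\end{proof}

We find the growth of $v_k$ by comparison with explicit sequences. Inequalities between vectors are componentwise.

\begin{lemma}\label{lm:compare}
Fix a path in $\Omega_0\cap\cL$. Let $w_k$ be vectors with $w_{i,k}/k^\gamma\to e_i>0$, where $\gamma\in\{1/2,1\}$.
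\begin{enumerate}
\item If $\Phi(w_k)\ge w_{k+1}+1/k$ for large $k$, then $\liminf_kv_{i,k}/k^\gamma\ge e_i$ for all $i$.
\item If $\Phi(w_k)\le w_{k+1}-1/k$ for large $k$, then $\limsup_kv_{i,k}/k^\gamma\le e_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $k_0$ such that for $k\ge k_0$ the vector $w_k$ is positive, the assumed inequality holds, and $|v_{k+1}-\Phi(v_k)|\le k^{-3}$.

For part 1, choose $r\ge0$ with $v_{k_0+r}\ge w_{k_0}$, which is possible as $v_k\to\infty$. If $v_{k+r}\ge w_k$, then $v_{k+r+1}\ge\Phi(w_k)-k^{-3}\ge w_{k+1}$. Thus $v_{k+r}\ge w_k$ for all $k\ge k_0$.

For part 2, use $v_k=O(k)$ to enlarge $k_0$ so that $v_{k_0}\le w_{k_0^3}$, and set $r=k_0^3-k_0$. Then $k+r\le k^3$ for $k\ge k_0$. If $v_k\le w_{k+r}$, then $v_{k+1}\le\Phi(w_{k+r})+k^{-3}\le w_{k+r+1}$. Thus $v_k\le w_{k+r}$ for all $k\ge k_0$. In both parts, the fixed shift $r$ does not affect the limit.
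\end{proof}

These lemmas allow us to treat the four parts in turn.

\begin{proof}[Proof of Theorem~\ref{th:rate}]
In parts 1--3 we fix a path in $\Omega_0\cap\cL$. Every vertex lies on a cycle, so all $\rho_i$ are positive if $\Gamma\ge1$.

\emph{Part 1.} Let $\kappa=\Gamma^{1/N}>1$. Let $g_i$ be the minimum of $\prod_{r<l}(\rho_{i_r}/\kappa)$ over walks $i=i_0,\ldots,i_l$ with $l\ge0$. Deleting a cycle does not increase this product, so the minimum exists and is positive. Also $g_i\le\rho_ig_j/\kappa$ for $j\in N_i$. Hence $w_i=\theta/g_i$ satisfies $\bar w_i\le\rho_iw_i/\kappa$, and for all large $\theta$,
\[
\Phi_i(w)-w_i\le1-\frac{w_i}{1+w_i/\kappa}\le-\frac{\kappa-1}2 .
\]
Choose $k_0$ from which on the error in the recursion \eqref{eq:reduced} is less than $(\kappa-1)/2$. Then choose a large $\theta$ with $v_{k_0}\le w$. By induction $v_k\le w$ for all $k\ge k_0$, contradicting $v_k\to\infty$. So $\Omega_0\cap\cL$ is empty.

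\emph{Part 2.} Splitting off the first step in \eqref{eq:x} gives $x_i=\rho_i\min_{j\in N_i}(1+x_j)$. For $w_{i,k}=\theta k/(1+x_i)$ with $\theta>0$, we therefore get
\[
\Phi_i(w_k)-w_{i,k+1}\ \longrightarrow\ 1-\frac{x_i}{1+x_i}-\frac\theta{1+x_i}=\frac{1-\theta}{1+x_i}.
\]
Apply Lemma~\ref{lm:compare} with $\theta<1$ and with $\theta>1$, and let $\theta\to1$. This gives $v_{i,k}/k\to1/(1+x_i)$. Since $k/t_k\to\pi^*$, part 2 of Lemma~\ref{lm:lower} gives $u_{i,t}/(\pi^*t)\to1/(1+x_i)$. By \eqref{eq:reduced},
\[
\pi^*t\,(1-p_{i,t})\to\rho_i\min_{j\in N_i}(1+x_j)=x_i.
\]

\emph{Part 3.} Each $g^\cC$ solves the equation
\begin{equation}
\zeta_i=\rho_i\min_{j\in N_i}\zeta_j,\qquad i\in V. \label{eq:eigen}
\end{equation}
For $i\ne i_\cC$ this follows by splitting off the first step. For $i=i_\cC$ both sides equal $1$, because closed walks have weight at least $1$ and $\cC$ has weight $1$. Hence each $z^\cC$, and their minimum $z$, also solve \eqref{eq:eigen}. Let $\psi(y)=y-1/(2y)$, which is strictly increasing for $y>0$. The scaling in \eqref{eq:z} is exactly the one for which
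\begin{equation}
\sum_{i\in\cC}\psi(z_i^\cC)=0. \label{eq:balance}
\end{equation}

Given a positive solution $\zeta$ of \eqref{eq:eigen}, call a step from $i$ to $j\in N_i$ \emph{tight} if $\zeta_i=\rho_i\zeta_j$. Multiplying $\zeta_i\le\rho_i\zeta_j$ around a cycle shows that a cycle is critical if and only if all its steps are tight.\footnote{Critical cycles and the path potentials used here are standard tools of max-plus spectral theory \cite{Baccelli}.} For $b\in\mathbb R^V$ and $\theta>0$ put
\[
w_{i,k}=\theta(\sqrt k+b_i)/\zeta_i,\qquad B_i=\max\{b_j:\text{the step from $i$ to $j$ is tight}\}.
\]
For large $k$, the maximum defining $\bar w_{i,k}$ is attained on a tight step, so $\bar w_{i,k}=\theta\rho_i(\sqrt k+B_i)/\zeta_i$. Thus
\[
\Phi_i(w_k)-w_{i,k}=1-\frac{\sqrt k+b_i}{\sqrt k+B_i+\zeta_i/\theta}.
\]
Since $\sqrt k\,(w_{i,k+1}-w_{i,k})\to\theta/(2\zeta_i)$, we obtain
\begin{equation}
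\sqrt k\,\big(\Phi_i(w_k)-w_{i,k+1}\big)\ \longrightarrow\ B_i-b_i+\psi(\zeta_i/\theta). \label{eq:second}
\end{equation}

For the lower bound, take $\zeta=z^\cC$ for a critical cycle $\cC$. A least-weight walk to $i_\cC$ has only tight steps, so every vertex has a tight walk to $\cC$. For $i\notin\cC$, let $i^+$ be the next vertex on such a walk with fewest steps. For $i\in\cC$, let $i^+$ be the next vertex of $\cC$. The only cycle of the map $i\mapsto i^+$ is $\cC$. By \eqref{eq:balance}, the equations $b_i=\psi(\zeta_i)+b_{i^+}$ therefore have a solution. For this $b$ and any $\theta<1$, the limit in \eqref{eq:second} is positive. Lemma~\ref{lm:compare} with $\theta\uparrow1$ gives $\liminf_kv_{i,k}/\sqrt k\ge1/z_i^\cC$. As $\cC$ was arbitrary, this lower limit is at least $1/z_i$.

For the upper bound, take $\zeta=z$. Every tight cycle $\cC$ is critical, and $z\le z^\cC$, so $\sum_{i\in\cC}\psi(z_i)\le0$ by \eqref{eq:balance}. Hence the maximum $b_i$ of $\sum_{r<l}\psi(z_{i_r})$ over tight walks $i=i_0,\ldots,i_l$ with $l\ge0$ is finite. It satisfies $b_i\ge\psi(z_i)+B_i$. For this $b$ and any $\theta>1$, the limit in \eqref{eq:second} is negative. Lemma~\ref{lm:compare} with $\theta\downarrow1$ gives $\limsup_kv_{i,k}/\sqrt k\le1/z_i$.

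As in part 2, it follows that $u_{i,t}/\sqrt{\pi^*t}\to1/z_i$ and $\sqrt{\pi^*t}\,(1-p_{i,t})\to\rho_i\min_{j\in N_i}z_j=z_i$.

\emph{Part 4.} By Lemma~\ref{lm:regular}, every path in $\Omega_0$ is regular. Thus \eqref{eq:cycle} holds, and the argument that follows it gives $\ell_i=1$ for all $i$.
\end{proof}

\subsection{Sharing a false hypothesis}
\label{sec:false}

The mechanism above moves belief toward the hypothesis under discussion. We now show that it cannot sustain a fixed false one, because a stored estimate of an unshared hypothesis then stays at least of order $1/t$.

\begin{theorem}\label{th:false}
Suppose that only $h\ne h^*$ is shared and the agents use \eqref{eq:local}--\eqref{eq:public}. Then almost surely, for every $i$,
\[
\lim_{t\to\infty}-\frac{\log\beta_{i,t}(h)}t=K(h),
\]
and $\beta_{i,t}$ converges to the uniform distribution on $\cH_i\setminus\{h\}$.
\end{theorem}

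\begin{proof}
Here $\cU=\cH\setminus\{h\}$, and $u_{j,t}=1+\beta_{j,t-1}(h)u_{j,t-1}\le t+2$. Hence $\hat p_{j,t}=1/((M-1)u_{j,t})\ge\nu/(t+2)$, and by induction $A_{i,t}\ge\nu/(t+2)$. Also $D_{j,t}\ge1/u_{j,t-1}\ge1/(t+1)$. By \eqref{eq:norm}, for all $h'\in\cH$ and $j\in N_i$,
\begin{equation}
\beta_{i,t}(h')\le O(t)\,\alpha_{i,t}(h'),\qquad \beta_{i,t}(h)\le O(t^2)\,\beta_{j,t-1}(h). \label{eq:poly}
\end{equation}
Following a walk to an agent attaining $K(h)$ gives $\beta_{i,t}(h)\le e^{-K(h)t+o(t)}$. Conversely, \eqref{eq:norm} and \eqref{eq:between} show inductively that all beliefs and estimates on $h$ at time $t$ are at least
\[
\min_{j\in V,\ t'\le t}\alpha_{j,t'}(h)=e^{-K(h)t+o(t)}.
\]
Finally, $\beta_{i,t}$ is constant on $\cH_i\setminus\{h\}$, and it tends to zero outside $\cH_i$ by \eqref{eq:poly}.
\end{proof}

Hypotheses that every agent can rule out increase $L$ without changing $n_i$ or $m_i$. Such hypotheses can simply be invented, and this moves any network below the threshold.

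\begin{corollary}\label{cor:dummy}
Let $|\mathcal O_i|\ge2$ for all $i$. Add $M^2-M$ dummy hypotheses with positive likelihoods that, at each agent, differ from each other and from the original ones. Run \eqref{eq:local}--\eqref{eq:public} on the enlarged set, sharing only one fixed $h\in\cH$. Then almost surely, for every agent $i$,
\[
\beta_{i,t}(h)=e^{-K(h)t+o(t)}\ \text{ if }h\ne h^*,\qquad \lim_{t\to\infty}t\,(1-\beta_{i,t}(h))\le M\ \text{ if }h=h^*.
\]
\end{corollary}

\begin{proof}
The first case is Theorem~\ref{th:false}. In the second, $\rho_i\le\bar nm_i/L\le M(M-1)/(M^2-1)=M/(M+1)$. Parts 2 and 4 of Theorem~\ref{th:rate} apply, and $x_i\le\sum_{l\ge1}(M/(M+1))^l=M$.
\end{proof}

Each agent still transmits one number per round, and the bound $M$ does not depend on the network. The cost is that the stored vectors have length $M^2$.

\subsection{Memory-efficient learning}

The second rule of \cite{Rao}, which follows \cite{Kayaalp}, stores no estimates. Agent $i$ uses \eqref{eq:public} with $\hat\beta_{j,t}$ replaced by
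\begin{equation}
\hat\beta^{(i)}_{j,t}(h)=\begin{cases}\beta_{j,t-1}(h)/C_{ij,t},&h=\tau_t,\\ \beta_{i,t-1}(h)/C_{ij,t},&h\ne\tau_t,\end{cases}
\qquad C_{ij,t}=1-\beta_{i,t-1}(\tau_t)+\beta_{j,t-1}(\tau_t). \label{eq:own}
\end{equation}
This rule rejects a fixed false hypothesis equally fast. However, it brings an agent to full confidence in a fixed true hypothesis only if that agent needs no help, and dummy hypotheses do not change this.

\begin{theorem}\label{th:own}
Suppose that one fixed hypothesis $h$ is shared and the agents use the estimates \eqref{eq:own}. If $h\ne h^*$, the conclusions of Theorem~\ref{th:false} hold. If $h=h^*$, then $\limsup_t\beta_{i,t}(h^*)\le2/(n_i+1)$ a.s.\ for every $i$.
\end{theorem}

\begin{proof}
Fix $i$ and drop it from the notation. Let $C_t=\max(1,\max_{j\in N_i}C_{ij,t})\le2-\beta_{t-1}(h)$. For $h'\ne h$,
\begin{equation}
\tilde\beta_t(h')=\min\big(\beta_{t-1}(h')/C_t,\ \alpha_t(h')\big). \label{eq:ownmin}
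\end{equation}

Let $h\ne h^*$. The sum of \eqref{eq:ownmin} over $h'\ne h$ is at most $(1-\beta_{t-1}(h))/C_t\le1$, so
\[
\frac{p_t}{1-\beta_t(h)}\ge\min\Big(\frac{p_{t-1}}{1-\beta_{t-1}(h)},\ \nu\Big).
\]
By induction this ratio is at least $\nu$, and thus $C_t\le1+p_{t-1}/\nu$. It follows that
\[
\frac1{p_t}\le\frac1{A_t}=\max\Big(\frac{C_t}{p_{t-1}},\frac1{a_t}\Big)\le\frac1{p_{t-1}}+\frac1\nu .
\]
Hence $p_t\ge A_t\ge\nu/(t+1)$, and $C_{ij,t}\ge p_{t-1}\ge\nu/t$. This gives \eqref{eq:poly}, and the rest of the proof of Theorem~\ref{th:false} applies unchanged.

Let $h=h^*$ and $n\ge2$, the case $n=1$ being trivial. By \eqref{eq:norm} and \eqref{eq:between}, all beliefs and estimates on $h^*$ stay at least $\nu$, so $s_t\to0$. Put $y_t=p_t/q_t$, so that $1/q_t=(y_t+n-1)/(1-s_t)$. From \eqref{eq:ownmin} and $A_t\le a_t\le1/n$,
\[
y_t\le\max\Big(1,\frac{2-p_{t-1}}{nq_{t-1}}\Big)=\max\Big(1,\frac{(1+s_{t-1})y_{t-1}+2(n-1)}{n(1-s_{t-1})}\Big).
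\]
The coefficient of $y_{t-1}$ tends to $1/n<1$, so $Y=\limsup_ty_t$ is finite. It satisfies $Y\le\max(1,(Y+2(n-1))/n)$, that is, $Y\le2$. Since $p_t\le y_t/(y_t+n-1)$, the bound follows.
\end{proof}

\section{Numerical examples}

We evaluate the formulas above in three settings, in each of which only $h^*$ is shared and the estimates are given by \eqref{eq:stored}. The values are computed from the theorems and are not simulation results.

\emph{Crossing the threshold.} Let $n_i=5$ for all agents of any network. For $M=20$, the error $1-\beta_{i,t}(h^*)$ tends to $1/20$. For $M=21$ it is asymptotic to $1/\sqrt{2t}$, and for $M=22$ to $20/t$.

\emph{One informed agent.} Let $n_1=1$ and $n_i=M$ for all other agents. An agent at distance $d\ge1$ from agent $1$ has $x_i=M+M^2+\cdots+M^d$. For $M=20$ and $d=3$, its error is asymptotic to $8420/t$. With the dummy hypotheses of Corollary~\ref{cor:dummy}, the uninformed agents have $\rho_i=20/21$ and the constant falls to about $2.72$. Under \eqref{eq:own}, the same agent's belief on $h^*$ has upper limit at most $2/21$.

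\emph{Uninformed agents can stop learning.} Take a connected undirected network in which every $n_i$ equals $n$, with $2\le n<M$. Attach to each agent a new leaf with $n_i=M$. The iterates of $T$, and hence $p^*$, take one value on the original agents and one on the leaves. At a fixed point of this form, if the first value is $p$, the second is $1/(1+M(1-p))\le p$. The equation at the original agents then says that $p=1$ or
\[
(n-1)\,p\,\max\big(n,\ 1+M(1-p)\big)=M-1.
\]
The left side equals $n-1$ at $p=1/M$. The function $p(1+M(1-p))$ attains its maximum $(M+1)^2/(4M)$ at $p=(M+1)/(2M)$. For $M\ge13$, the equation therefore has a root in $[1/M,1)$ exactly when $n\ge5$. So the leaves change the condition for true learning from $n(n-1)\le M-1$ to $n\le4$, however large $M$ is. For $M=100$ and $n=10$, the original network learns with error asymptotic to $10/t$. With the leaves attached, the belief of the original agents on $h^*$ tends to $(101-\sqrt{5801})/200\approx0.124$.

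\section{Conclusion}

We showed that the min-rule with stored estimates can eliminate hypotheses that are never shared. For a fixed shared hypothesis, true or false, we determined the limiting beliefs on every network, as well as the exact rate whenever the network becomes certain of the answer. The quantity $\Gamma$ separates failure from learning at rates $1/\sqrt t$ and $1/t$, and dummy hypotheses place every network in the last regime. What remains open is the probability of learning when false hypotheses are shared along with the truth, $\Gamma\le1$, and part 4 of Theorem~\ref{th:rate} does not apply.

\end{document}
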